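# A sharp oracle lower bound on the number of Nesterov–Todd scalings for symmetric conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dikin-type affine scaling algorithm of Mohammad-Nezhad and Terlaky computes a new Nesterov–Todd scaling, and hence a new factorization, in every iteration. We determine how far the number of scalings can be reduced by deterministic methods that access the constraints only by solving scaled Newton systems. With $k$ freely chosen scalings, accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/k})$ solves in the worst case. Here $k$ and the rank $r\ge 2(k+1)^2+2$ of the cone are fixed, and its dimension is unrestricted. If the duality gap is to be reduced by a factor $\exp(L)$, with a number of solves polynomial in $r$ and $L$ from a centered start, then $\Theta(L/\log L)$ scalings are necessary and sufficient in the worst case over all symmetric cones.

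**Keywords** interior-point method · Nesterov–Todd scaling · symmetric conic optimization · oracle complexity

**Mathematics Subject Classification** 90C51 · 90C25 · 90C60

## 1 Introduction

The work of an interior point method (IPM) is usually dominated by forming and factorizing one matrix per iteration. Further systems with the same matrix are much cheaper to solve. It is therefore natural to ask how many factorizations can be traded for additional solves.

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and quadratic representation $P(\cdot)$. Let $\mathcal K$ be its cone of squares and $\mathcal K_+$ the interior of $\mathcal K$. Symmetric conic optimization (SCO) deals with the pair

$$
(P)\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad
(D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.
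$$

It includes linear (LO), second-order conic (SOCO) and semidefinite optimization (SDO).

Jansen et al. [8] introduced the primal-dual Dikin-type algorithm for LO, and de Klerk et al. [9] carried it over to SDO. Mohammad-Nezhad and Terlaky [11] extended it to SCO by means of the Nesterov–Todd (NT) scaling [14]. From a strictly feasible pair $(x^0,s^0)$ of proximity at most $\tau$, their algorithm reaches duality gap $\epsilon$ within $\lceil\tau rL\rceil$ iterations, where

$$L=\log(\langle x^0,s^0\rangle/\epsilon).$$

Each iteration uses one new scaling and one solve. The bound does not involve the dimension of $\mathcal J$.

Many methods reuse a factorization. Gondzio [6] used it for several centrality correctors, Wang and O'Leary [23] as a preconditioner, and Gondzio and Sobral [7] as the base of quasi-Newton updates. Yamashita and Yang [24] give a recent example in SDO. The first-order methods of Renegar [18] and Lin et al. [10] need a single factorization, and their bounds grow roughly like $1/\epsilon$. The projection and rescaling algorithms of Chubanov [3] and Peña and Soheili [17] alternate cheap steps with changes of scaling.

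The lower bounds we know of do not address this trade-off. Those of Todd and Ye [21] and Allamigeon et al. [1,2] count iterations of methods with prescribed search directions or neighborhoods. Those of Nemirovsky [12] and Ouyang and Xu [16] count products with a fixed matrix, and do not allow a method to invert rescaled matrices of its own choice.

In this paper, we consider all deterministic methods that learn about $A$ only through $N$ scaled Newton systems with at most $k$ different scalings. Scalings and right-hand sides may be chosen adaptively, old scalings remain available, and all other computation is free. We prove the following.

- For $k\le N$, every such method fails to reach accuracy $\frac12(22N)^{-k}$ on some SOCO problem of rank $2(k+1)^2+2$, even from the central pair $(e,e)$ (Theorem 1).
- For every SCO problem, every $k$ and $\tau\ge2$, it suffices to use $k$ NT scalings and $\mathcal O(k\tau r^2\log(\tau r)\exp(L/k))$ solves (Theorem 2).

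Thus the $\lceil\tau rL\rceil$ scalings of [11] can be reduced to $\mathcal O(L/\log L)$, and in general no further, while the number of solves stays polynomial in $\tau$, $r$ and $L$ (Corollary 2).

As is usual for oracle bounds, the dimension of the hard problem grows with $N$; it is $\mathcal O(k^2N)$. In LO and SDO the dimension is at most $r^2$, so $r^2$ solves with one scaling reveal the whole problem. The obstruction therefore appears only with the passage to SCO, where the rank no longer controls the dimension.

The lower bound is the main contribution. It borrows the gradually chosen isometries and the difference operator from first-order complexity theory [12,13], and the idea of pointer chasing from communication complexity, see [15]. The new ingredient is a conic layer that stores many pointers, of which any one scaling gives access to at most one. The upper bound combines standard tools, in the spirit of [10,18].

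Section 2 defines the class of methods. Section 3 constructs the hard problems, and Section 4 proves the lower bound. Section 5 gives the matching algorithm, and Section 6 concludes. Standard facts are collected in the Appendix.

## 2 Scalings and solves in SCO

Let $\mathcal N$ be the null space of the surjective map $A$. Given a strictly feasible pair $(x^0,s^0)$, the feasible sets are $(x^0+\mathcal N)\cap\mathcal K$ and $(s^0+\mathcal N^\perp)\cap\mathcal K$. We call a problem *normalized* if $x^0=s^0=c=e$. Then $(P)$ minimizes $\operatorname{tr}(x)$ over $(e+\mathcal N)\cap\mathcal K$, the starting pair is on the central path, and its duality gap is $r$. Every subspace $\mathcal N$ defines a normalized problem.

The NT scaling point of a strictly feasible pair $(x,s)$ is the unique $w\in\mathcal K_+$ with $P(w)^{-1/2}x=P(w)^{1/2}s$. This common value is denoted by $v$. The proximity measure of [11] is $\kappa(v^2)=\lambda_{\max}(v^2)/\lambda_{\min}(v^2)$.

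For arbitrary $w\in\mathcal K_+$ and $f\in\mathcal J$, a *solve with scaling $w$* returns the unique solution of

$$
\Delta x\in\mathcal N,\qquad \Delta s\in\mathcal N^\perp,\qquad P(w)^{-1}\Delta x+\Delta s=f. \tag{1}
$$

Since $\Delta s=A^T(AP(w)A^T)^{-1}AP(w)f$, one factorization serves all solves with the same $w$. Equivalently, a solve splits $P(w)^{1/2}f$ into its components in $P(w)^{-1/2}\mathcal N$ and in the orthogonal complement of this space.

**Definition 1** A *$(k,N)$-method* is a deterministic procedure that is given $\mathcal J$, $(x^0,s^0)$ and $\epsilon$, but not $\mathcal N$. It requests at most $N$ solves, in which at most $k$ distinct points $w$ occur, and returns a primal point $x^{\rm out}$, possibly with a dual point. Each request $(w,f)$, and the output, may depend in any way on the previous answers.

The Dikin-type algorithm is the case in which $w$ is the current NT scaling point, $f=-P(w)^{-1/2}v^3/\|v^2\|_F$, and $k=N=\lceil\tau rL\rceil$. Centering steps, correctors and orthogonal projections onto $\mathcal N$ are also solves. The definition imposes no neighborhood and no steplength rule.

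## 3 Hard problems for $k$ scalings

Fix integers $1\le k\le N$, and put

$$m=k+1,\qquad B=\sqrt{20N}.$$

We first build a model problem in a Hilbert space. An adversary answers requests from this model, and a finite-dimensional problem is extracted at the end. In the auxiliary Hilbert spaces we write $a\cdot a'$ for the inner product and $|a|$ for the norm. The symbol $[l=p]$ equals $1$ if $l=p$ and $0$ otherwise.

### 3.1 The difference operator

Let $H=\ell^2(\mathbb Z)^{m+1}$, with real elements $a=(a_{l,n})$, $0\le l\le m$, $n\in\mathbb Z$. Let $\delta_l$ be the unit vector at position $(l,0)$. Define

$$(Da)_{l,n}=a_{l,n}-a_{l,n-1},\qquad\text{so that}\qquad (D^Ta)_{l,n}=a_{l,n}-a_{l,n+1}.$$

We identify a sequence $(a_n)$ with the function $\sum_n a_n\zeta^n$ on the unit circle. Then $D$ and $D^T$ multiply each component by $1-\zeta$ and $1-\zeta^{-1}$, respectively.

Call $\eta$ *admissible* if $0\le\eta\le(3-\sqrt5)/2$. For admissible $\eta_1,\dots,\eta_t$, let $q_t(\zeta)=\prod_{i\le t}(1-\eta_i\zeta)$ and

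$$
R_t=\left\{\frac{\sum_{n=-t}^{t}\pi_n\zeta^n}{q_t(\zeta)\,q_t(\zeta^{-1})}:\ \pi_n\in\mathbb R\right\},\qquad \mathcal R_t=R_t^{\,m+1}\subset H.
$$

Note that $\mathcal R_0$ is spanned by $\delta_0,\dots,\delta_m$ and that $\mathcal R_{t-1}\subset\mathcal R_t$. All these sequences are absolutely summable.

**Lemma 1**

1. *Given admissible $\eta_1,\dots,\eta_{t-1}$ and $\sigma\ge1$, there is an admissible $\eta_t$ such that, for $u\in H$,*
$$(D^TD+\sigma I)u\in\mathcal R_{t-1}+D^T\mathcal R_{t-1}\quad\Longrightarrow\quad u,\,Du\in\mathcal R_t.$$
2. *On $R_t$, each of the functionals $\sum_{n\ge0}a_n$, $\sum_{n\le0}a_n$ and $\sum_{n\in\mathbb Z} a_n$ has squared norm at most $1+2\sqrt5\,t$.*

*Proof* Choose $\eta_t\in(0,1)$ with $\eta_t+\eta_t^{-1}=2+\sigma$. It is admissible because $\sigma\ge1$. The operator $D^TD+\sigma I$ multiplies by $\eta_t^{-1}(1-\eta_t\zeta)(1-\eta_t\zeta^{-1})$. Hence each component of $u$ has denominator $q_t(\zeta)q_t(\zeta^{-1})$ and a numerator with exponents in $[-t,t-1]$. This proves Part 1.

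For Part 2, consider the Takenaka–Malmquist functions, see [22],

$$
\varphi_i(\zeta)=\frac{\sqrt{1-\eta_i^2}}{1-\eta_i\zeta}\prod_{l<i}\frac{\zeta-\eta_l}{1-\eta_l\zeta},\qquad i=1,\dots,t.
$$

They are orthonormal. Indeed, $|\varphi_i|^2$ is a Poisson kernel, and for $l<i$ the product $\varphi_i\overline{\varphi_l}$ agrees on the circle with $\zeta$ times a function analytic on the closed disc.

The functions $1$, $\zeta\varphi_i(\zeta)$ and $\zeta^{-1}\varphi_i(\zeta^{-1})$ belong to $R_t$. Their coefficients are supported on $n=0$, $n>0$ and $n<0$, respectively. As there are $2t+1$ of them, they form an orthonormal basis of $R_t$. Each of the three functionals maps a basis function either to $0$ or to its value at $\zeta=1$. Finally, $\varphi_i(1)^2=(1+\eta_i)/(1-\eta_i)\le\sqrt5$. □

The next lemma modifies the graph of $D$ so that it stores an index $p$, in a way that cannot be detected from $\mathcal R_t$.

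**Lemma 2** *Let $t\le N$ and $p\in\{1,\dots,m\}$. There exist $u^*,g_1,\dots,g_m\in H$ of norm at most $B$ such that, with*

$$
\Gamma=\{(u,Du):u\in\mathcal R_t\}+\mathbb R\,(u^*,\delta_0), \tag{2}
$$

*the following hold for $l=1,\dots,m$:*

1. $\delta_l\cdot u^*=g_l\cdot\delta_0=[l=p]$;
2. $a\cdot(\rho-Du)=0$ *for all $a\in\mathcal R_t$ and $(u,\rho)\in\Gamma$;*
3. $\delta_l\cdot u=g_l\cdot\rho$ *for all $(u,\rho)\in\Gamma$.*

*Proof* Take $\eta_{t+1}=0$, so that $\mathcal R_{t+1}$ contains $D\mathcal R_t$ and $D^T\mathcal R_t$. Define $u^*,g_l\in\mathcal R_{t+1}$ by requiring, for all $a\in\mathcal R_{t+1}$,

$$
u^*\cdot a=\sum_{n\ge0}a_{0,n}+\sum_{n\in\mathbb Z}a_{p,n},\qquad
g_l\cdot a=\sum_{n\le0}a_{l,n}+[l=p]\sum_{n\in\mathbb Z}a_{0,n}.
$$

In each formula the two sums act on different components. By Lemma 1, the squared norms are therefore at most $2+4\sqrt5(N+1)\le20N$.

Part 1 is immediate. For $a\in\mathcal R_t$, telescoping gives

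$$u^*\cdot D^Ta=\delta_0\cdot a,\qquad g_l\cdot Da=\delta_l\cdot a.$$

The first identity proves Part 2 for $(u^*,\delta_0)$, and Part 2 is trivial for the pairs $(u,Du)$. The second identity proves Part 3 for the pairs $(u,Du)$, and Part 1 proves it for $(u^*,\delta_0)$. □

### 3.2 The model problem

For a real Hilbert space $E$, let $\mathcal J(E)$ be the product of $m^2+1$ Lorentz algebras $\mathbb R\times E$, see Lemma A.1. Its cone is denoted by $\mathcal K(E)$, and its rank is $r=2m^2+2$. One block has the label $0$. The others have labels $(j,l)$, where $1\le j\le k+1$ is the *layer* and $1\le l\le m$. Each block consists of a *head* in $\mathbb R$ and a *tail* in $E$.

The model uses $\hat E=H^m\oplus Z$, where $Z$ is an infinite-dimensional Hilbert space. The $m$ components of a tail in $H^m$ are its *slots*. Slot $i$ of block $(j,l)$ of an element $z$ is written $z_{j,l}^{(i)}$.

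To parameters $\xi\in\mathbb R$ and $(u_{j,i},\rho_{j,i})\in H\times H$, for $1\le j\le k$ and $1\le i\le m$, we assign an element $z\in\mathcal J(\hat E)$. Given an index $i_1$, its heads are

$$
d_{1,l}=[l=i_1]\,\xi,\qquad d_{j+1,l}=-B\sum_{i=1}^m\delta_l\cdot u_{j,i},\qquad d_0=-\sum_{j=2}^{k+1}\sum_{l=1}^m d_{j,l}. \tag{3}
$$

Its slots in the layers $j\le k$ are

$$
z^{(i)}_{j,i}=\rho_{j,i}+\frac{d_{j,i}}{B}\,\delta_0,\qquad z^{(i)}_{j,l}=u_{j,i}\quad(l\ne i). \tag{4}
$$

All remaining components are zero. By (3), $\operatorname{tr}(z)=2\xi$.

A *gate* is a closed subspace $\Gamma_{j,i}\subset H\times H$. Let $\mathcal M$ be the set of all $z$ whose parameters satisfy $(u_{j,i},\rho_{j,i})\in\Gamma_{j,i}$ for all $j,i$. The element $z$ and its parameters are bounded linear functions of each other, so $\mathcal M$ is a closed subspace. It plays the role of $\mathcal N$.

Initially every gate is the graph of $D$. To *set a gate to $p$* means to replace it by a subspace of the form (2). The following lemma shows that a nearly optimal solution reveals where a chain of set gates ends.

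**Lemma 3** *Suppose that gate $(j,i_j)$ is set to $i_{j+1}$ for $j=1,\dots,k$. Then $\operatorname{tr}(x)$ attains the minimum value $r-2$ on $(e+\mathcal M)\cap\mathcal K(\hat E)$. If $x$ belongs to this set and*

$$\operatorname{tr}(x)\le r-2+\tfrac12(22N)^{-k},$$

*then the head of $x$ in block $(k+1,l)$ is at most $1/4$ for $l=i_{k+1}$ and at least $3/4$ for $l\ne i_{k+1}$.*

*Proof* Let $x=e+z$ be feasible, and put $h_j=1+d_{j,i_j}\ge0$. Then $\operatorname{tr}(x)=r-2+2h_1\ge r-2$.

To attain this value, take $\xi=-1$. In each gate $(j,i_j)$ take the pair $(u^*,\delta_0)/B$ of that gate, and take zero in all other gates. By (3) and Part 1 of Lemma 2, $d_{j,l}=-[l=i_j]$ for all $j,l$, and $d_0=k$. By (4), the blocks $(j,i_j)$ of $e+z$ vanish. Every other block has head at least $1$ and a tail of norm at most $1$. Hence $e+z$ is feasible and optimal.

Now consider any feasible $x$. Fix $j\le k$, and write $i=i_j$ and $p=i_{j+1}$. By (4) and Parts 1 and 3 of Lemma 2,

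$$
\delta_l\cdot u_{j,i}=g_l\cdot\rho_{j,i}=g_l\cdot z^{(i)}_{j,i}-[l=p]\,\frac{d_{j,i}}{B}.
$$

Substituting this in (3) gives

$$
d_{j+1,l}-[l=p]\,d_{j,i}=-B\Big(g_l\cdot z^{(i)}_{j,i}+\sum_{i'\ne i}\delta_l\cdot z^{(i')}_{j,i}\Big).
$$

The right-hand side involves only the tail of block $(j,i)$, whose norm is at most $h_j$. By the Cauchy–Schwarz inequality and $k\le N$, its absolute value is at most $B\sqrt{B^2+k}\;h_j\le21Nh_j$. Consequently,

$$h_{j+1}\le22Nh_j,\qquad |d_{j+1,l}|\le22Nh_j\quad(l\ne p).$$

If $h_1\le\frac14(22N)^{-k}$, then $h_{k+1}\le\frac14$ and $|d_{k+1,l}|\le\frac14$ for $l\ne i_{k+1}$. □

We also need a description of $\mathcal M^\perp$ at a gate $(j,i)$ that has not been set. For any $(u,\rho)\in H\times H$, let $z(u,\rho)$ be the element whose only nonzero parameters are $(u_{j,i},\rho_{j,i})=(u,\rho)$. Outside layer $j$, it depends only on the numbers $\delta_l\cdot u$. Hence for every $y\in\mathcal J(\hat E)$ there is a $\chi\in\mathcal R_0$ with

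$$
\tfrac12\langle y,z(u,\rho)\rangle=y^{(i)}_{j,i}\cdot\rho+\Big(\sum_{l\ne i}y^{(i)}_{j,l}+\chi\Big)\cdot u .
$$

If $y\in\mathcal M^\perp$, this vanishes whenever $\rho=Du$. Therefore

$$
D^Ty^{(i)}_{j,i}+\sum_{l\ne i}y^{(i)}_{j,l}=-\chi\in\mathcal R_0, \tag{5}
$$

$$
\langle y,z(u,\rho)\rangle=2\,y^{(i)}_{j,i}\cdot(\rho-Du)\qquad\text{for all }(u,\rho)\in H\times H. \tag{6}
$$

### 3.3 The adversary

For a scaling $w$, let $\omega_{j,l}>0$ be the reciprocal of the determinant of its block $(j,l)$. We say that $w$ *exposes* gate $(j,i)$ if

$$\omega_{j,i}>\sum_{l\ne i}\omega_{j,l}.$$

A scaling exposes at most one gate per layer. Since $m=k+1$, any $k$ scalings leave a gate unexposed in every layer.

The method is run in $\mathcal J(\mathbb R^{3N+1})$ with $x^0=s^0=e$. For each block $\nu$, the adversary keeps a subspace $V_\nu\subset\mathbb R^{3N+1}$, initially $\{0\}$, and a linear isometry $T_\nu:V_\nu\to\hat E$. Together with the identity on the heads, these maps define an isometry $T$ from a subspace of $\mathcal J(\mathbb R^{3N+1})$ into $\mathcal J(\hat E)$. A request $(w,f)$ is answered as follows.

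1. If $w$ is new and is the $j$-th distinct scaling, choose $i_j$ so that gate $(j,i_j)$ is exposed by none of the scalings seen so far, including $w$. If also $j\ge2$, set gate $(j-1,i_{j-1})$ to $i_j$. For this, use the space $\mathcal R_t$ of Lemma 4 below, where $t$ is the number of completed solves.
2. Enlarge each $V_\nu$ to contain the tails of $w$ and $f$ in block $\nu$. Extend $T_\nu$ by mapping the new orthonormal directions to orthonormal vectors of $Z$ that are orthogonal to its previous range.
3. Find $\Delta\hat x\in\mathcal M$ and $\Delta\hat s\in\mathcal M^\perp$ with $P(Tw)^{-1}\Delta\hat x+\Delta\hat s=Tf$.
4. Extend each $T_\nu$ by at most one dimension, so that its range is spanned by the previous range and the tail of $\Delta\hat x$ in block $\nu$. Return $\Delta x=T^{-1}\Delta\hat x$ and $\Delta s=T^{-1}\Delta\hat s$.

Step 3 has a unique solution, because $\mathcal M$ is closed and $P(Tw)^{-1}$ is bounded, self-adjoint and coercive. By Lemma A.1, each tail of $\Delta\hat s$ is a combination of the corresponding tails of $Tf$, $Tw$ and $\Delta\hat x$. Thus Step 4 is well defined, and by the same lemma the answer satisfies $P(w)^{-1}\Delta x+\Delta s=f$. Each solve adds at most three dimensions to $V_\nu$, so at least one dimension is still unused at the end.

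## 4 Complexity analysis of $(k,N)$-methods

We first show that, at an unexposed gate, each solve advances only one step in the chain $\mathcal R_0\subset\mathcal R_1\subset\cdots$.

**Lemma 4** *Suppose that gate $(j,i)$ is neither set nor exposed during the first $t$ solves. Then there are admissible $\eta_1,\dots,\eta_t$ such that, after these solves, slot $i$ of every vector in the range of $T_{j,l}$ lies in $\mathcal R_t$, for $l=1,\dots,m$.*

*Proof* The claim is trivial for $t=0$. Assume it for $t-1$, and let $(w,f)$ be request number $t$. Step 2 adds only vectors of $Z$ to the ranges. Hence slot $i$ of $Tw$ and of $Tf$ lies in $\mathcal R_{t-1}$ in every block of layer $j$. By Lemma A.1,

$$
\Delta\hat s^{(i)}_{j,l}\in-\omega_{j,l}\,\Delta\hat x^{(i)}_{j,l}+\mathcal R_{t-1},\qquad l=1,\dots,m. \tag{7}
$$

Let $(u,Du)$ be the parameter of $\Delta\hat x$ at gate $(j,i)$. Substitute (4) and (7) in (5), with $y=\Delta\hat s$. Since $\delta_0\in\mathcal R_{t-1}$, we obtain

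$$
(D^TD+\sigma I)u\in\mathcal R_{t-1}+D^T\mathcal R_{t-1},\qquad \sigma=\frac{1}{\omega_{j,i}}\sum_{l\ne i}\omega_{j,l}.
$$

The gate is not exposed, so $\sigma\ge1$. Lemma 1 provides $\eta_t$ with $u,Du\in\mathcal R_t$. By (4), all the slots $\Delta\hat x^{(i)}_{j,l}$ lie in $\mathcal R_t$, so Step 4 preserves the claim. □

When Step 1 sets gate $(j-1,i_{j-1})$, the completed solves have used only the first $j-1$ scalings. None of them exposes that gate, by the choice of $i_{j-1}$. Lemma 4 therefore applies, and the adversary is well defined. The next lemma shows that it never contradicts its earlier answers.

**Lemma 5** *Under the assumptions of Lemma 4, suppose that the first $t$ model answers satisfy $\Delta\hat x\in\mathcal M$ and $\Delta\hat s\in\mathcal M^\perp$. Then they still do so after gate $(j,i)$ is set to any index $p$, using the space $\mathcal R_t$ of that lemma.*

*Proof* The parameter of an earlier $\Delta\hat x$ at this gate is $(u,Du)$, where $u=\Delta\hat x^{(i)}_{j,l}$ for $l\ne i$. By Lemma 4, $u\in\mathcal R_t$. So this pair belongs to the new gate (2).

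For an earlier $\Delta\hat s$, Lemma 4 gives $\Delta\hat s^{(i)}_{j,i}\in\mathcal R_t$. By (6) and Part 2 of Lemma 2, $\Delta\hat s$ is orthogonal to $z(u,\rho)$ for every $(u,\rho)$ in the new gate. The contributions of $\xi$ and of the other gates to $\mathcal M$ are unchanged. □

**Theorem 1** *Let $1\le k\le N$, and let $\mathcal K$ be the product of $(k+1)^2+1$ Lorentz cones of dimension $3N+2$. For every $(k,N)$-method there is a normalized problem over $\mathcal K$ on which its output satisfies*

$$\|x^{\rm out}-x\|_F\ge\tfrac14$$

*for every feasible $x$ whose objective value is within $\frac12(22N)^{-k}$ of the optimum. In particular, the method does not return a feasible pair with duality gap at most $\frac12(22N)^{-k}$.*

*Proof* Run the method against the adversary until it stops. If it has used only $k'<k$ scalings, choose $i_j$ and set the gates as in Step 1 for $j=k'+1,\dots,k$. At this point gate $(k,i_k)$ has been neither set nor exposed.

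Put $i_{k+1}=1$ if the head of $x^{\rm out}$ in block $(k+1,1)$ is at least $1/2$, and $i_{k+1}=2$ otherwise. Set gate $(k,i_k)$ to $i_{k+1}$. By Lemma 5, all model answers are valid for the final subspace $\mathcal M$.

Let $x^*$ be a minimizer from Lemma 3. Use the remaining dimension of each block to extend $T$ so that its range contains $x^*$. Define

$$\mathcal N=\{z\in\operatorname{dom}T:\ Tz\in\mathcal M\}.$$

Every returned $\Delta x$ lies in $\mathcal N$. Every returned $\Delta s$ is orthogonal to $\mathcal N$, since $T$ is an isometry and $T\Delta s\in\mathcal M^\perp$. The answers are therefore the unique solutions of (1) for this $\mathcal N$. As the method is deterministic, it makes the same requests and returns the same $x^{\rm out}$ on the normalized problem defined by $\mathcal N$.

The map $T$ sends feasible solutions of this problem into $(e+\mathcal M)\cap\mathcal K(\hat E)$, and it preserves heads and traces. Moreover, $T^{-1}x^*$ is feasible. Hence the optimal value is $r-2$, and Lemma 3 applies to $Tx$ for every $x$ as in the statement. By the choice of $i_{k+1}$, the heads of $x$ and $x^{\rm out}$ in block $(k+1,1)$ differ by at least $1/4$. □

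## 5 An algorithm with $k$ scalings

We now show that the exponent in Theorem 1 is attained, over every symmetric cone. Let $\tau\ge2$ be an upper bound on $\kappa(v^2)$ at the starting pair. For a strictly feasible pair and $\mu>0$, define

$$
\Phi_\mu(x,s)=\frac{\langle x,s\rangle}{\mu}-r+r\log\mu-\log\det x-\log\det s .
$$

By Lemma A.2, $\Phi_\mu=\sum_i\psi(\lambda_i(v^2)/\mu)$ with $\psi(t)=t-1-\log t$. Thus $\Phi_\mu\ge0$, with equality at the $\mu$-center. Since $\psi(1/2)$ and $\psi(2)$ exceed $1/6$,

$$
\Phi_\mu(x,s)\le\tfrac16\quad\Longrightarrow\quad \mu/2<\lambda_i(v^2)<2\mu\quad\text{for all }i. \tag{8}
$$

**Algorithm 1** Path following with $k$ scalings

> **Input** a strictly feasible pair $(x^0,s^0)$, an integer $k\ge1$, and $0<\epsilon\le\langle x^0,s^0\rangle$
>
> Set $(x,s):=(x^0,s^0)$, $\ \bar\mu:=\langle x^0,s^0\rangle/r$, $\ \Lambda:=(2\langle x^0,s^0\rangle/\epsilon)^{1/k}$
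>
> **repeat** $k$ times
>
> 1. Compute the NT scaling point $w$ of $(x,s)$.
> 2. For $i=\lfloor\log_2\Lambda\rfloor,\dots,1,0$, put $\mu:=2^i\bar\mu/\Lambda$ and move to a strictly feasible pair with $\Phi_\mu(x,s)\le1/6$. Use only the scaling $w$, as in Lemma 6.
> 3. Set $\bar\mu:=\bar\mu/\Lambda$.

At the start of each repetition we have

$$
\bar\mu/\tau\le\lambda_i(v^2)\le\tau\bar\mu\quad\text{for all }i,\qquad \operatorname{tr}(v^2)\le2r\bar\mu. \tag{9}
$$

This holds initially by the choice of $\tau$, and later by (8).

**Lemma 6** *Each move in Step 2 can be made with at most $66\,\tau r^2\log(24\tau r)\,\bar\mu/\mu$ solves with scaling $w$.*

*Proof* Replace $x$ by $\bar\mu^{-1/2}P(w)^{-1/2}x$, $s$ by $\bar\mu^{-1/2}P(w)^{1/2}s$, and $\mu$ by $\mu/\bar\mu$. This preserves $\Phi_\mu$. We may thus assume that $\mu\le\bar\mu=1$ and that the repetition starts at a pair $(\bar v,\bar v)$ satisfying (9).

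Let $\mathcal F$ be the affine space of pairs that satisfy the scaled equality constraints. An orthogonal projection onto its direction space costs two solves. On $\mathcal F$ we have $\langle x-\bar v,s-\bar v\rangle=0$, that is,

$$\langle x,s\rangle=\langle\bar v,x+s\rangle-\operatorname{tr}(\bar v^2). \tag{10}$$

Put $\beta=4r\sqrt\tau$ and $\alpha=\mu/(2\beta)$. Let $Q_\mu$ be the set of pairs in $\mathcal F$ for which all eigenvalues of $x$ and $s$ lie in $[\alpha,\beta]$.

We claim that every strictly feasible pair with $\Phi_\mu\le1/6$ lies in the interior of $Q_\mu$ relative to $\mathcal F$. Indeed, (8)–(10) give $\tau^{-1/2}\operatorname{tr}(x+s)\le\langle\bar v,x+s\rangle<4r$, so $x,s\prec_{\mathcal K}\beta e$. By (8) and Lemma A.2, $P(s^{1/2})x\succ_{\mathcal K}\frac\mu2e$. Hence $x\succ_{\mathcal K}\frac\mu2s^{-1}\succ_{\mathcal K}\alpha e$, and the same argument applies to $s$.

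Let $\theta\in C^2(\mathbb R)$ equal $-\log$ on $[\alpha,\beta]$ and be quadratic on each of the two remaining half-lines. Then $\beta^{-2}\le\theta''\le\alpha^{-2}$. On all of $\mathcal F$ define

$$
F(x,s)=\frac{\langle x,s\rangle}{\mu}-r+r\log\mu+\operatorname{tr}\theta(x)+\operatorname{tr}\theta(s).
$$

The first term is affine by (10). By Lemma A.3, $F$ is $\beta^{-2}$-strongly convex and has an $\alpha^{-2}$-Lipschitz gradient. It agrees with $\Phi_\mu$ on $Q_\mu$. The $\mu$-center is thus a local minimizer of $F$, hence the global one, and $\min F=0$.

Furthermore, $F(x,s)\le1/6$ implies $(x,s)\in Q_\mu$. Otherwise the segment from the $\mu$-center to $(x,s)$ would meet the relative boundary of $Q_\mu$ at a point with $\Phi_\mu=F\le1/6$, contrary to the claim. So it suffices to reduce $F$ to $1/6$.

The move starts either at $(\bar v,\bar v)$, with $\mu>1/2$, or at a pair with $\Phi_{2\mu}\le1/6$, which lies in $Q_{2\mu}\subset Q_\mu$. In both cases the starting pair lies in $Q_\mu$ and has $\lambda_i(v^2)/\mu\in[1/\tau,2\tau]$. Hence $F\le2\tau r$ there. By Lemma A.4, the accelerated gradient method on $\mathcal F$ reaches $F\le1/6$ within $\lceil(\beta/\alpha)\log(24\tau r)\rceil$ iterations. Each iteration takes two solves, and $\beta/\alpha=32\tau r^2/\mu$. □

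**Theorem 2** *Consider any SCO problem with a strictly feasible starting pair satisfying $\kappa(v^2)\le\tau$, where $\tau\ge2$. Algorithm 1 returns a strictly feasible pair with $\kappa(v^2)\le4$ and duality gap at most $\epsilon$. It uses at most $k$ scalings and at most*

$$264\,k\,\tau r^2\log(24\tau r)\exp(L/k)$$

*solves.*

*Proof* In one repetition, the ratios $\bar\mu/\mu$ add up to at most $2\Lambda\le4\exp(L/k)$. Lemma 6 then gives the number of solves. The last value of $\mu$ is $\epsilon/(2r)$, so the remaining assertions follow from (8). □

Theorem 1 extends to every rank above $2(k+1)^2+2$: append copies of $\mathbb R_+$ on which $\mathcal N$ vanishes. In these coordinates the answer to (1) is always $\Delta x=0$, $\Delta s=f$, and so carries no information. The two theorems now give the following.

**Corollary 1** *Fix $k\ge1$ and $r\ge2(k+1)^2+2$. The least $N$ for which a $(k,N)$-method returns a feasible pair with gap at most $\epsilon$ on all normalized problems of rank $r$, in all dimensions, is $\Theta(\epsilon^{-1/k})$ as $\epsilon\to0$.*

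**Corollary 2** *Let $L\ge2$.*

1. *Under the assumptions of Theorem 2, $\lceil L/\log(rL)\rceil$ scalings and $\mathcal O(\tau r^3L^2\log(\tau r))$ solves suffice.*
2. *Let $\gamma\ge1$ and $L^2\le r\le\exp(L/(2\gamma+3))$. Suppose that a method as in Definition 1 returns a feasible pair with gap at most $r\exp(-L)$ on every normalized problem of rank $r$, using at most $(rL)^\gamma$ solves. Then on one of these problems it uses more than*
$$\frac{L}{(2\gamma+3)\log r}$$
*scalings.*

*Proof* Part 1 is Theorem 2 with $k=\lceil L/\log(rL)\rceil$.

For Part 2, put $k=\lfloor L/((2\gamma+3)\log r)\rfloor\ge1$ and $N=\lfloor r^{2\gamma}\rfloor$. The assumptions give $L\ge10\log L$, and hence $L>22$. It follows that $k\le N$, that $2(k+1)^2+2\le L^2\le r$, and that the method makes at most $N$ solves. Moreover,

$$2r(22N)^k\le r^{2+(2\gamma+1)k}\le r^{(2\gamma+3)k}\le\exp(L).$$

Thus $r\exp(-L)\le\frac12(22N)^{-k}$. By Theorem 1, the method is not a $(k,N)$-method, so it uses at least $k+1$ scalings on some problem. □

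For large $L$, Part 2 with $r=\lceil L^2\rceil$ requires $\Omega(L/\log L)$ scalings. Part 1 never uses more than $\lceil L/\log L\rceil$.

## 6 Conclusions

We studied deterministic methods that, like the Dikin-type algorithm, access the constraints only through scaled Newton systems. For fixed $k$, a fixed rank of at least $2(k+1)^2+2$ and unrestricted dimension, $k$ scalings require $\Theta(\epsilon^{-1/k})$ solves. NT scalings at the current iterate already attain this order, so neither a different choice of scalings nor the storage of old factorizations improves it. A bound polynomial in $r$ and $L$ needs $\Theta(L/\log L)$ scalings in the worst case.

The two bounds on the number of solves differ by a factor polynomial in $k$ and $r$, which we have not tried to optimize. The lower bound does not cover randomized methods or methods that work directly on the entries of $A$. The exact trade-off for cones of rank much smaller than $k^2$ is also left open.

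## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry, 2(1), 140-178 (2018).
2. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186 (2022).
3. Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. Mathematical Programming, 153, 687-713 (2015).
4. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994).
5. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity, 1(4), 331-357 (1997).
6. Gondzio, J.: Multiple centrality corrections in a primal-dual method for linear programming. Computational Optimization and Applications, 6, 137-156 (1996).
7. Gondzio, J., Sobral, F.N.C.: Quasi-Newton approaches to interior point methods for quadratic problems. Computational Optimization and Applications, 74, 93-120 (2019).
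8. Jansen, B., Roos, C., Terlaky, T.: A polynomial primal-dual Dikin-type algorithm for linear programming. Mathematics of Operations Research, 21(2), 341-353 (1996).
9. de Klerk, E., Roos, C., Terlaky, T.: Polynomial primal-dual affine scaling algorithms in semidefinite programming. Journal of Combinatorial Optimization, 2(1), 51-69 (1998).
10. Lin, T., Ma, S., Ye, Y., Zhang, S.: An ADMM-based interior-point method for large-scale linear programming. Optimization Methods and Software, 36, 389-424 (2021).
11. Mohammad-Nezhad, A., Terlaky, T.: A polynomial primal-dual affine scaling algorithm for symmetric conic optimization. Computational Optimization and Applications, 66, 577-600 (2017).
12. Nemirovsky, A.S.: Information-based complexity of linear operator equations. Journal of Complexity, 8(2), 153-175 (1992).
13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004).
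14. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Mathematics of Operations Research, 22(1), 1-42 (1997).
15. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM Journal on Computing, 22(1), 211-219 (1993).
16. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming, 185, 1-35 (2021).
17. Peña, J., Soheili, N.: Solving conic systems via projection and rescaling. Mathematical Programming, 166, 87-111 (2017).
18. Renegar, J.: Accelerated first-order methods for hyperbolic programming. Mathematical Programming, 173, 1-35 (2019).
19. Sturm, J.F.: Similarity and other spectral relations for symmetric cones. Linear Algebra and Its Applications, 312, 135-154 (2000).
20. Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Mathematics of Operations Research, 33(2), 421-445 (2008).
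21. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Annals of Operations Research, 62, 233-252 (1996).
22. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain. American Mathematical Society (1935).
23. Wang, W., O'Leary, D.P.: Adaptive use of iterative methods in predictor-corrector interior point methods for linear programming. Numerical Algorithms, 25, 387-406 (2000).
24. Yamashita, M., Yang, Y.: A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275 (2026).

## Appendix A: Standard facts

For a real Hilbert space $E$, the Lorentz algebra $\mathbb R\times E$ has elements $x=(x_0,\bar x)$, identity $(1,0)$ and cone $\{x: x_0\ge|\bar x|\}$. Its trace, determinant and inner product are

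$$\operatorname{tr}(x)=2x_0,\qquad\det x=x_0^2-|\bar x|^2,\qquad\langle x,s\rangle=2(x_0s_0+\bar x\cdot\bar s).$$

For $w$ in the interior of the cone, see [4],

$$
P(w)x=2(w_0x_0+\bar w\cdot\bar x)\,w-\det(w)\,(x_0,-\bar x),\qquad
P(w)^{-1}=P(w^{-1}),\qquad w^{-1}=\frac{(w_0,-\bar w)}{\det w}.
$$

These identities involve finitely many vectors at a time, so they hold in any dimension. They give the following lemma.

**Lemma A.1** *Let $w$ lie in the interior of a Lorentz cone. Then $P(w)$ is self-adjoint, with spectrum contained in $\{(w_0\pm|\bar w|)^2,\det w\}$. The tail of $P(w)^{-1}x$ belongs to $\bar x/\det w+\mathbb R\bar w$. If $T$ fixes the head and acts as a linear isometry on a subspace of tails containing $\bar w$ and $\bar x$, then $T(P(w)^{-1}x)=P(Tw)^{-1}Tx$.*

**Lemma A.2 ([4,5,19])** *For $x,s\in\mathcal K_+$, the elements $v^2$, $P(x^{1/2})s$ and $P(s^{1/2})x$ have the same eigenvalues. Their trace is $\langle x,s\rangle$ and their determinant is $\det x\,\det s$. If a strictly feasible pair exists, then for every $\mu>0$ there is a unique strictly feasible pair with $v^2=\mu e$, called the $\mu$-center.*

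**Lemma A.3 ([20])** *Let $\theta\in C^2(\mathbb R)$. On a Euclidean Jordan algebra, the function $\operatorname{tr}\theta(x)=\sum_i\theta(\lambda_i(x))$ is twice continuously differentiable, with gradient $\theta'(x)$. Every eigenvalue of its Hessian is a first divided difference of $\theta'$ at two eigenvalues of $x$, and thus lies between $\inf\theta''$ and $\sup\theta''$.*

**Lemma A.4 (Section 2.2.1 in [13])** *Let $F$ be a $\beta^{-2}$-strongly convex function with an $\alpha^{-2}$-Lipschitz gradient on a Euclidean affine space. After $t$ gradient evaluations, Nesterov's accelerated gradient method started at $z^0$ gives a point $z^t$ with*

$$F(z^t)-\min F\le2\,(1-\alpha/\beta)^t\,\big(F(z^0)-\min F\big).$$
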